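# Continuous and Lipschitz Selections of Neighboring Feasible Trajectories under an Inward Pointing Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Neighboring Feasible Trajectories (NFT) theorem associates to a trajectory violating a state constraint a feasible one, at a $W^{1,1}$ distance proportional to the violation. We study how the second trajectory depends on the first. The differential inclusion is measurable in time, locally Lipschitz and of linear growth in the state, and locally bounded near the possibly nonsmooth boundary of the constraint. Under an inward pointing condition we show that the linear estimate is realized by a continuous retraction onto the feasible trajectories. For convex velocity sets the retraction can be taken Lipschitz, or else nonanticipative and Lipschitz up to a power of a logarithm. An example shows that it cannot always be both Lipschitz and nonanticipative. For bounded velocity sets our condition is weaker than that of Frankowska and Mazzola. For continuous, compact, strictly convex velocity sets it reduces to the classical one. Normality of the maximum principle extends accordingly.**

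## I. INTRODUCTION

Let $K\subset\mathbb R^n$ be closed and nonempty and let $F:[0,1]\times\mathbb R^n\rightsquigarrow\mathbb R^n$. Given $\sigma\in[0,1)$, an *$F$-trajectory* is an absolutely continuous solution of

$$x'(t)\in F(t,x(t))\quad\text{a.e. in }[\sigma,1].\tag{I.1}$$

It is *feasible* if it stays in $K$. For $\sigma=0$, the feasible trajectories starting at $x_0$ form the set $\mathcal S^K(x_0)$. Control systems correspond to $F(t,x)=f(t,x,U)$.

An NFT theorem states that for every $F$-trajectory $\hat x$ starting in a bounded part of $K$ there is a feasible $x$, with the same initial state, such that

$$\|x-\hat x\|_{W^{1,1}}\le C\max_{t}d_K(\hat x(t)).\tag{I.2}$$

This yields regularity of value functions and normal forms of the maximum principle.

The subject goes back to [20]. When $\partial K$ is smooth, (I.2) follows from the classical inward pointing condition, which asks for one strictly inward velocity at each boundary point (see [18]). At corners this is false [3]. Sharp estimates of order $\varepsilon|\ln\varepsilon|$ in the violation $\varepsilon$ were obtained in [4] for an intersection of two half spaces and in [10] for compact convex sets. In the setting of [4], where $F$ is constant, strict convexity of $F$ restores the linear estimate.

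For general nonsmooth $K$, Frankowska and Mazzola [14, Theorem 2.1] obtained (I.2) from a stronger condition: each velocity $v$ that is not strictly inward can be replaced by a velocity $w$ such that both $w$ and $w-v$ are strictly inward. They later allowed $w$ in the convex hull of $F$ and treated measurable time dependence [15], [16]. Infinite dimensional versions are in [13].

These theorems correct one trajectory at a time. They imply that the set-valued map $\mathcal S^K$ is locally Lipschitz. They do not say that two reference trajectories which are much closer to each other than to the feasible set have correspondingly close corrections. Nonanticipative corrections have been constructed for differential games [5], [7]. Continuous selections and retractions for solution sets are known in the absence of state constraints [8], [11]. We are not aware of an earlier continuous or Lipschitz retraction realizing (I.2).

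We prove the following under the standard assumptions (II.1) and a condition (IP), which includes local boundedness of $F$ near $\partial K$.

- Estimate (I.2) is realized by a map $\hat x\mapsto x$ that is continuous in $W^{1,1}$. No convexity is needed.
- If $F$ has convex values, this map can be chosen Lipschitz.
- If $F$ has convex values, it can instead be chosen nonanticipative and Hölder of every exponent less than one. Exponent one is in general impossible for nonanticipative maps, even under the hypotheses of [14].

Condition (IP) follows from the hypotheses of [14] whenever $F$ has bounded values on $[0,1]\times\partial K$. It also holds in simple cases excluded there, such as motion with speed at most one in a square.

Section II contains the statements and the comparison of the inward pointing conditions. Sections III and IV prove the NFT theorem. Section V concerns the maximum principle.

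## II. NFT THEOREM

We write $B$ for the closed unit ball, $B(x,r)=x+rB$, $d_G$ for the distance to a set $G$, and $d_{\mathcal H}$ for the Hausdorff distance. Arcs are measured by $\|x\|=|x(\sigma)|+\|x'\|_1$, where $\|\cdot\|_1$ is the $L^1$ norm. A map on arcs is *nonanticipative* if arcs that agree on $[\sigma,t]$ have images that agree on $[\sigma,t]$. Set

$$\omega_N(\delta)=\delta\,\ln^N(3+1/\delta),\qquad \omega_N(0)=0.$$

Up to constant factors, $\omega_N$ is increasing and $\omega_N\circ\omega_{N'}\le\omega_{N+N'}$.

Let $C_K(x)$ and $N_K(x)$ be Clarke's tangent and normal cones. Once $x_0\in\partial K$ is fixed, we put

$$\phi(v)=\max\{\langle \xi,v\rangle\mid \xi\in N_K(x_0),\ |\xi|=1\}.$$

This function is sublinear and 1-Lipschitz, and $\{\phi<0\}=\operatorname{Int}C_K(x_0)$.

Throughout, $F$ has closed nonempty values and

$$\begin{cases}F(\cdot,x)\text{ is measurable for all }x;\\ \exists\,\gamma\in L^1:\ F(t,x)\subset\gamma(t)(1+|x|)B\ \text{ for a.e. }t\text{ and all }x;\\ \forall R>0\ \exists\,\lambda_R\in L^1:\ F(t,\cdot)\text{ is }\lambda_R(t)\text{-Lipschitz on }RB\text{ for a.e. }t.\end{cases}\tag{II.1}$$

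**Hypothesis (IP):** For each $(t_0,x_0)\in[0,1]\times\partial K$ there are $\rho,M,r>0$, an integer $J\ge1$ and bounded sets $Y_0=\{0\},Y_1,\dots,Y_J$, $Y_{J+1}=\emptyset$ in $\mathbb R^n$ with the following property. For a.e. $t$ with $|t-t_0|\le r$ and all $x\in B(x_0,r)$, we have $F(t,x)\subset MB$ and

$$\begin{cases}\forall\, v\in co\,F(t,x)\text{ with }\phi(v)>-\rho,\ \ \forall\, j\le J,\ \ \forall\, y\in Y_j,\\ \exists\, z\in\{y\}\cup Y_{j+1}:\quad v+z-y\in co\,F(t,x),\quad \phi(v+z)\le-\rho.\end{cases}\tag{II.2}$$

One may think of $y$ as a rescaled displacement from the reference trajectory. Using the velocity $u=v+z-y$ in place of $v$ changes this displacement to $z$. At most $J$ changes are allowed, and $y+u$ must point inward. The following criteria are easier to check.

*Proposition 2.1:* Each of the following implies (IP) at $(t_0,x_0)$.

(A) There are $M,\rho_1>0$ such that, for a.e. $t$ near $t_0$ and all $x$ near $x_0$, $F(t,x)\subset MB$ and every $v\in F(t,x)$ with $\phi(v)>-\rho_1$ admits $w\in co\,F(t,x)$ with $\phi(w-v)\le-\rho_1$.

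(B) $F(t_0,x_0)$ is compact, $F$ is upper semicontinuous at $(t_0,x_0)$, and every $v\in F(t_0,x_0)$ with $\phi(v)\ge0$ admits $w\in\operatorname{Liminf}_{(t,x)\to(t_0,x_0)}co\,F(t,x)$ with $\phi(w-v)<0$.

(C) $F(t_0,x_0)$ is compact, $F$ is Hausdorff continuous at $(t_0,x_0)$, and $G=co\,F(t_0,x_0)$ contains a point $w$ with $\phi(w)<0$ and the following property. If $v,v'\in G$ satisfy $\phi(v)\ge0$, $\phi(v')\ge0$, and both minimize $\langle\xi,\cdot\rangle$ over $G$ for the same unit $\xi\in N_K(x_0)$, then $\phi(w+v-v')<0$.

*Remark:*

1. Taking $y=0$ in (II.2) shows that $co\,F$ contains strictly inward velocities. In particular $\operatorname{Int}C_K(x_0)\ne\emptyset$.

2. Criterion (B) is a relaxed condition of the kind used in [15], [16]. It follows from the hypotheses of [14, Theorem 2.1] when $F(t_0,x_0)$ is bounded. The growth condition gives this boundedness only for almost every $t_0$, and we do not treat unbounded values at the remaining times. Criterion (A) requires a uniform margin, and we do not claim that it contains every time-measurable version in the literature.

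3. If $G$ is strictly convex, then $v=v'$ in (C), and only the classical condition $G\cap\operatorname{Int}C_K(x_0)\neq\emptyset$ remains. For example, (C) holds for $F\equiv B$ and $K=[0,1]^2$. The condition of [14] and criterion (B) both fail there at the origin, for $v=(1,0)$.

*Theorem 2.2:* (NFT) Assume (II.1) and (IP), and let $r_0>0$. There exist $C>0$ and $N\in\mathbb N$ such that the following holds for all $\sigma\in[0,1)$ and $\varepsilon_0\in[0,1]$. Let $\mathcal T$ be the set of $F$-trajectories on $[\sigma,1]$ starting in $K\cap r_0B$, with the $W^{1,1}$ distance.

(a) There is a continuous map $\mathcal R:\mathcal T\to\mathcal T$ such that, for every $\hat x\in\mathcal T$, the trajectory $x=\mathcal R\hat x$ is feasible, $x(\sigma)=\hat x(\sigma)$, and

$$\|x-\hat x\|\le C\Big(\max_{t\in[\sigma,1]}d_K(\hat x(t))+\varepsilon_0\Big).\tag{II.3}$$

If $\varepsilon_0>0$, then $x((\sigma,1])\subset\operatorname{Int}K$. If $\varepsilon_0=0$, then $\mathcal R$ is a retraction onto the feasible trajectories.

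(b) If $F$ has convex values, the map in (a) can be chosen so that

$$\|\mathcal R\hat x-\mathcal R\hat y\|\le C\|\hat x-\hat y\|\qquad\forall\,\hat x,\hat y\in\mathcal T.$$

(c) If $F$ has convex values, the map in (a) can instead be chosen nonanticipative, with

$$\|\mathcal R\hat x-\mathcal R\hat y\|\le C\,\omega_N(\|\hat x-\hat y\|)\qquad\forall\,\hat x,\hat y\in\mathcal T.$$

*Corollary 2.3:* Assume (II.1) and (IP), and let $x_0\in K\cap r_0B$. Then $\mathcal S^K(x_0)$ is a retract of the affine space $\{y\in W^{1,1}\mid y(0)=x_0\}$, hence nonempty and contractible. Every element of $\mathcal S^K(x_0)$ is the value at $x_0$ of a continuous selection $K\cap r_0B\to W^{1,1}$ of $\mathcal S^K$. If $F$ has convex values, the retraction and the selection can be taken Lipschitz.

Both results are proved in Section IV. We first show that (b) and (c) cannot be merged.

**Example.** For integers $k\ge0$ put $\psi(2^{-k},b)=\operatorname{dist}(b,2^{-k}\mathbb Z)$, and interpolate affinely in the first variable. Set $\psi(t,b)=0$ for $t\le0$ and $\psi(t,b)=\psi(1,b)$ for $t\ge1$. Then $\psi$ is 1-Lipschitz in each variable. Let

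$$K=\{x\in\mathbb R^3\mid x_3\ge\psi(x_1,x_2)\},\qquad F\equiv\{1\}\times\{0\}\times[0,2].$$

Normals to $K$ are nonnegative multiples of vectors $(\xi_1,\xi_2,-1)$ with $|\xi_i|\le1$. If $v=(1,0,s)$ and $\phi(v)\ge0$, then $s\le1$, and $w=(1,0,2)$ satisfies $\max\{\phi(w),\phi(w-v)\}\le-1/\sqrt3$. So the hypotheses of [14] hold.

Take $\sigma=0$ and $r_0=1$. Let $\mathcal R$ be any nonanticipative retraction of $\mathcal T$ onto its feasible elements that preserves initial states. We claim that *for every $m\ge1$ there are two trajectories at distance $2^{-m}$ whose images are at distance at least $m2^{-m}$.*

For $b\in[0,1]$ let $\hat x_b(t)=(t,b,0)$ and write $\mathcal R\hat x_b(t)=(t,b,z_b(t))$. If $b\in2^{-k}\mathbb Z$, then $\hat x_b$ lies in $K$ on $[0,2^{-k}]$ and can be continued feasibly with velocity $(1,0,1)$. Hence $z_b=0$ on $[0,2^{-k}]$. It follows that

$$\Delta_k(b):=z_b(2^{-k})-z_b(2^{-k-1})$$

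vanishes at the even multiples of $2^{-k-1}$ and is at least $2^{-k-1}$ at the odd ones. For $k<m$, its variation along the grid $b_i=i2^{-m}$ is therefore at least $1$. Thus

$$\sum_{i=1}^{2^m}\|z'_{b_i}-z'_{b_{i-1}}\|_1\ge\sum_{k=0}^{m-1}\sum_{i=1}^{2^m}|\Delta_k(b_i)-\Delta_k(b_{i-1})|\ge m,$$

which proves the claim.

*Proof of Proposition 2.1:* We describe the choice of $z$ through the velocity $u=v+z-y$. Thus $z=y+u-v$ and $v+z=y+u$.

(A) Put $\rho=\rho_1^2/(2M+2\rho_1)\le\rho_1/2$. Write $v\in co\,F(t,x)$ with $\phi(v)>-\rho_1/2$ as a convex combination of points of $F(t,x)$. Those with $\phi>-\rho_1$ carry a total weight of at least $\rho_1/(2M+2\rho_1)$. Replacing them as in (A) gives $u\in co\,F(t,x)$ with $\phi(u-v)\le-\rho$.

Repeat this operation while $\phi(u)>-\rho_1/2$. After $k$ steps, $-2M\le\phi(u-v)\le-k\rho$, so the process stops. The final $u$ satisfies $\phi(u)\le-\rho$ and $\phi(u-v)\le-\rho$.

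Take $J\ge1+M/\rho$ and $Y_j=\{y\in2MjB\mid\phi(y)\le-j\rho\}$. Then (II.2) holds with this $u$ for $j<J$, and with $z=y$ for $j=J$.

(B) The map $F$ is bounded near $(t_0,x_0)$. If (A) failed, there would be $(t_k,x_k)\to(t_0,x_0)$ and $v_k\in F(t_k,x_k)$ with $\phi(v_k)>-1/k$ and $\phi(w-v_k)>-1/k$ for all $w\in co\,F(t_k,x_k)$. Any cluster point of $(v_k)$ would contradict (B).

(C) Let $G\subset MB$. If $G-\frac{v+v'}2$ does not meet $\{\phi<0\}$, separation shows that $v$ and $v'$ minimize a common unit normal over $G$. By compactness there is therefore $\rho_0\in(0,-\phi(w)/2]$ such that all $v,v'\in G\cap\{\phi>-\rho_0\}$ satisfy

$$\phi(w+v-v')\le-\rho_0\quad\text{or}\quad\exists\, e:\ \tfrac{v+v'}2+e\in G,\ \ \phi(e)\le-\rho_0.\tag{II.4}$$

Put $\theta=\rho_0/(2M)\le1/4$ and choose an even $J$ with $J\theta\rho_0\ge2M$. For $j\le J$ of the form $2i$ or $2i+1$, let $Y_j$ consist of the points of $2MjB$ of the form

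$$y=w+c-v',\qquad v'\in G,\quad\phi(c)\le-2i\theta\rho_0,$$

where for odd $j$ we also require $\phi(v')>-\rho_0$. Then $Y_0=\{0\}$. Given such a $y$ and $v\in G$ with $\phi(v)>-\rho_0$, proceed as follows.

- If $j<J$ is even, take $u=v'$. Then $z=w+c-v\in Y_{j+1}$ and $\phi(y+u)\le-2\rho_0$.
- If $j=J$, or if $j$ is odd and the first alternative in (II.4) holds, take $z=y$. Then $\phi(v+y)\le-\rho_0$.
- Otherwise take $u=(1-2\theta)v'+2\theta(\frac{v+v'}2+e)\in G$. Then $z=w+(c+2\theta e)-((1-\theta)v+\theta v')\in Y_{j+1}$, and $\phi(y+u)\le-2\rho_0+2M\theta=-\rho_0$.

This proves (II.2) for the fixed set $G$. Near $(t_0,x_0)$ we have $d_{\mathcal H}(co\,F(t,x),G)\le\eta:=\rho_0/(4J+2)$. Use the sets $Y_j+2j\eta B$ and $\rho=\rho_0/2$. Given a velocity and a displacement, pass to nearby points of $G$ and $Y_j$ and apply the rule above. If it gives $z=y$, leave the displacement unchanged. Otherwise use a velocity of $co\,F(t,x)$ within $\eta$ of $u$. The error in the displacement grows by at most $2\eta$, and the error in $y+u$ is at most $(2J+1)\eta=\rho_0/2$. □

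## III. LOCAL CORRECTION OF VELOCITIES

The construction combines two known devices: replacing outward velocities, as in [14]–[16], and following the reference trajectory with a delay, as in the $L^\infty$ estimates of [6], [17]. Abrupt replacements and variable delays are not Lipschitz operations in $W^{1,1}$. We therefore carry out both gradually, through a finite linear system of differential equations.

We use a map $\Pi$, defined for $v\in\mathbb R^n$ and nonempty compact convex $G$, that is jointly Lipschitz and satisfies

$$\Pi(v,G)\in G,\qquad|\Pi(v,G)-v|\le2d_G(v).$$

The Steiner point of $G\cap B(v,2d_G(v))$ has these properties [2, Section 9.4].

In this section we fix $(t_0,x_0)\in[0,1]\times\partial K$ and the data of (IP). We may assume $\rho,r\le1\le M$. Put $Q=2MJ$ and choose $\eta>0$ with

$$(9+6J+Q+M)\eta\le\rho/4.$$

Let $d=d_K-d_{\mathbb R^n\setminus K}$ be the oriented distance, which is 1-Lipschitz. Fix a smooth probability density $\varrho$ supported in $B$ and set

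$$h(s,x)=s+\int d(x-sz)\varrho(z)\,dz,\qquad s\ge0.$$

This function is Lipschitz and $d\le h(s,\cdot)\le d+2s$. For $s>0$ it is smooth, with $|\partial_sh|\le2$ and $|\nabla_x^2h|\le c_n/s$.

*Lemma 3.1:* After reducing $r$, every vector $\nu=\nabla_xh(s,x)$ with $0<s\le r$ and $x\in B(x_0,r)$ satisfies

$$\langle\nu,v\rangle\le\phi(v)+\eta|v|\qquad\forall\, v\in\mathbb R^n.\tag{III.1}$$

*Proof:* We use two facts from [19]. Since $\operatorname{Int}C_K(x_0)\ne\emptyset$, the set $K$ is a Lipschitz epigraph near $x_0$. Moreover, for each $v\in\operatorname{Int}C_K(x_0)$ there is $\epsilon>0$ with $(K\cap B(x_0,\epsilon))+[0,\epsilon]v\subset K$.

The first fact gives $|\nabla d|=1$ a.e. near $x_0$. The second gives $d(x+sv)\le d(x)$ for $x$ near $x_0$ and small $s>0$: translate a nearest point of $K$ if $x\notin K$, and the ball $B(x,|d(x)|)$ if $x\in K$. Hence every cluster point of unit gradients $\nabla d(x)$, as $x\to x_0$, belongs to $N_K(x_0)$. For small $r$, the vector $\nabla d(x)$ thus satisfies (III.1) for a.e. $x\in B(x_0,2r)$. Averaging preserves (III.1). □

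### A. One correction

Let $I=[a,b]\subset[0,1]$ and let $\hat x$ be an $F$-trajectory such that

$$|a-t_0|\le r/2,\qquad\hat x(a)\in K\cap B(x_0,r/2),\qquad M|I|\le r/2.\tag{III.2}$$

Then $\hat x(I)\subset B(x_0,r)$, and (II.2) applies to $G(t)=co\,F(t,\hat x(t))$ a.e. in $I$. A *gauge* is a Lipschitz function $\tau$ on $I$ with $\tau(a)=0$ and $0\le\tau'\le1$. Given a gauge and a measurable selection $v$ of $G$, we define a new selection $v^+$.

Choose a finite $\eta$-net in each $Y_j$. A *node* is a pair $p=(j,y_p)$ with $y_p$ in the $j$-th net, and $j$ is its level. The root is $o=(0,0)$. Write $p\to q$ when the level of $q$ exceeds that of $p$ by one. For $q=p$ or $p\to q$, define

$$\begin{aligned}u_{pq}&=\Pi(v+y_q-y_p,G),\\ \pi_{pq}&=\big(3\eta-d_G(v+y_q-y_p)-(\phi(v+y_q)+\rho)_+\big)_+,\\ \alpha_{pq}&=\pi_{pq}\big/\max\{\eta,\textstyle\sum_{q'}\pi_{pq'}\},\end{aligned}$$

where $s_+=\max\{s,0\}$. Put $\beta=\min\{1,2(\phi(v)+\rho)_+/\rho\}$ and $c_{pq}=\beta\alpha_{pq}$. All these are Lipschitz functions of $(v,G)$, and $u_{pp}=v$.

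If $\beta>0$, then (II.2) gives for each $p$ some $q$ with $\pi_{pq}\ge\eta$, so that $\sum_q\alpha_{pq}=1$. Whenever $\alpha_{pq}>0$,

$$|u_{pq}-v-(y_q-y_p)|\le6\eta,\qquad\phi(y_p+u_{pq})\le-\rho+9\eta.\tag{III.3}$$

We now let mass enter at the root and flow through the levels:

$$\begin{cases}m_p'=i_p-\sum_{q:\,p\to q}f_{pq},\qquad m_p(a)=0,\\ f_{pq}=c_{pq}m_p/\tau,\qquad i_o=\tau',\qquad i_q=\sum_{p:\,p\to q}f_{pq}\quad(q\ne o).\end{cases}\tag{III.4}$$

Where $\tau=0$, all masses and flows are set to zero. Elsewhere the system is solved level by level by

$$m_p(t)=\int_a^ti_p(s)\exp\Big(-\int_s^t\sum_{q:\,p\to q}\frac{c_{pq}}\tau\Big)ds.$$

The masses are nonnegative. The outflow of each node has integral at most that of its inflow, so they are absolutely continuous on $I$, and $\sum_pm_p=\tau$. At most $\tau(t)$ units of mass have left any given level by time $t$. Hence the total flow $\bar f=\sum_{p\to q}f_{pq}$ satisfies

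$$0\le\bar f\le1,\qquad\int_a^t\bar f\le J\tau(t).\tag{III.5}$$

Define

$$v^+=v+\sum_{p\to q}f_{pq}(u_{pq}-v),\qquad X(t)=\int_a^t(v^+-v).$$

Then

$$v^+\in(1-\bar f)v+\bar fG\subset G,\qquad\int_a^t|v^+-v|\le Q\tau(t).\tag{III.6}$$

*Lemma 3.2:* For a.e. $t$ with $\tau(t)>0$ and every $\nu$ satisfying (III.1),

$$\langle\nu,X(t)\rangle\ge-\rho\tau(t)/4\quad\Longrightarrow\quad\langle\nu,v^+(t)\rangle\le-\rho/4.$$

*Proof:* If $\beta<1$, then $\phi(v)<-\rho/2$ and so $\langle\nu,v\rangle\le-\rho/4$. This settles the case $\beta=0$, in which $v^+=v$.

If $\beta>0$, then $v^+=(1-\beta)v+\beta\bar v$, where

$$\bar v=\sum_p\frac{m_p}\tau\sum_q\alpha_{pq}u_{pq}$$

and the inner sum includes $q=p$. Since $(\sum_pm_py_p)'=\sum_{p\to q}f_{pq}(y_q-y_p)$, relations (III.3) and (III.5) give $|X-\sum_pm_py_p|\le6\eta J\tau$. By convexity of $\phi$ and (III.3),

$$\phi(X/\tau+\bar v)\le-\rho+(9+6J)\eta.$$

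As $|X/\tau+\bar v|\le Q+M$, we obtain $\langle\nu,X/\tau+\bar v\rangle\le-3\rho/4$. Thus $\langle\nu,\bar v\rangle\le-\rho/2$, and the conclusion follows. □

*Lemma 3.3:* Consider two sets of data $(G,v,\tau)$ and $(\tilde G,\tilde v,\tilde\tau)$ on $I$, and put $D=\|\tau'-\tilde\tau'\|_1$. With $C$ independent of $I$ and of these data,

$$\|v^+-\tilde v^+\|_1+\sum_{p\to q}\|f_{pq}-\tilde f_{pq}\|_1\le C\Big(\|v-\tilde v\|_1+\int_Id_{\mathcal H}(G,\tilde G)+\omega_1(D)\Big).$$

If both gauges have the form $\min\{\text{const},c(t-a)\}$ with the same $c$, then $\omega_1(D)$ can be replaced by $D$.

*Proof:* Put $T=\max\{\tau,\tilde\tau\}$. All flows vanish where $T=0$. Elsewhere set $\zeta=|\tau-\tilde\tau|/T$. Since $\tilde m_p\le T$,

$$f_{pq}-\tilde f_{pq}=\frac{c_{pq}}T(m_p-\tilde m_p)+E_{pq},\qquad|E_{pq}|\le|c_{pq}-\tilde c_{pq}|+(f_{pq}+\tilde f_{pq})\zeta.$$

By (III.4), with sums over the $q$ such that $p\to q$,

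$$|m_p-\tilde m_p|'+\sum_q\frac{c_{pq}}T|m_p-\tilde m_p|\le|i_p-\tilde i_p|+\sum_q|E_{pq}|\quad\text{a.e.}$$

Integrating, we find

$$\sum_q\|f_{pq}-\tilde f_{pq}\|_1\le\|i_p-\tilde i_p\|_1+2\sum_q\|E_{pq}\|_1.$$

Use this inequality level by level, together with the Lipschitz continuity of $c_{pq}$ and $u_{pq}$. This gives the asserted estimate with $D+\int S\zeta$ in place of $\omega_1(D)$, where $S=\sum_{p\to q}(f_{pq}+\tilde f_{pq})$.

Now $\zeta\le\min\{1,D/T\}$, and $\int_{\{T\le s\}}S\le2Js$ by (III.5). We may suppose $D>0$. The set $\{T\le D\}$ contributes at most $2JD$ to $\int S\zeta$. Each set $\{2^kD<T\le2^{k+1}D\}$ contributes at most $4JD$. Since $T\le1$, we get $\int S\zeta\le C\omega_1(D)$.

For gauges of the special form, $D=|\tau(b)-\tilde\tau(b)|$ and $\zeta\le D/T(b)$. Hence $\int S\zeta\le2JD$. □

### B. Iterating the correction

Fix the constants

$$A=\frac{4c_nQ^2}\rho,\qquad E=3(M+3)^2,\qquad\kappa=\frac\rho{8(A+1)E},\qquad\theta_k=\frac1\kappa+2A-\frac{k\rho}8.$$

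Let $L$ be the first integer with $\theta_L\le-1$. Then $\theta_k\ge-2$ for $k\le L$. Keeping $G$ and $\tau$ fixed, define

$$v_0=\hat x',\qquad v_{k+1}=v_k^+,\qquad \hat x_k(t)=\hat x(a)+\int_a^tv_k.$$

The number $L$ of corrections does not depend on the size of the violation. This is what allows the Lipschitz estimate to survive the iteration.

*Lemma 3.4:* If $\tau'\le\kappa E$ and $\kappa\,d_K(\hat x)\le\tau$ on $I$, then $d(\hat x_L)\le-\tau$ on $I$.

*Proof:* All $\hat x_k$ stay in $B(x_0,r)$, and $A\tau\le|I|\le r$. We show by induction that $h(A\tau,\hat x_k)\le\theta_k\tau$ for $k\le L$. For $k=0$ this follows from $h(s,\cdot)\le d+2s$.

Assume it for some $k<L$, and consider the Lipschitz function

$$\Psi=h(A\tau,\hat x_{k+1})-\theta_{k+1}\tau.$$

Where $\tau=0$ we have $\hat x_{k+1}=\hat x_k$ and $\Psi\le0$. At a time when $\Psi>0$, put $\nu=\nabla_xh(A\tau,\hat x_{k+1})$ and $X=\hat x_{k+1}-\hat x_k$. Taylor's formula and (III.6) give

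$$\langle\nu,X\rangle\ge h(A\tau,\hat x_{k+1})-h(A\tau,\hat x_k)-\frac{c_nQ^2}{2A}\tau\ge-\frac\rho4\tau.$$

By Lemmas 3.1 and 3.2, almost everywhere on $\{\Psi>0\}$,

$$\Psi'\le-\rho/4+(2A+2)\tau'\le0.$$

Since $\Psi(a)\le0$, we conclude that $\Psi\le0$ on $I$. The lemma follows from $d\le h$ and $\theta_L\le-1$. □

### C. A nonanticipative gauge

For part (c) we need a majorant of the violation that depends only on the past and has a stable derivative. The exponential profile below is suggested by the noisy threshold tests of differential privacy [12, Section 3.6].

*Lemma 3.5:* There is a nonanticipative map that assigns to each $M$-Lipschitz $\psi:I\to[0,1]$ with $\psi(a)=0$ a Lipschitz function $e[\psi]$ such that

$$e[\psi](a)=0,\qquad0\le e[\psi]'\le E-1,\qquad\psi\le e[\psi]\le C\max_I\psi,$$

$$\|e[\psi]'-e[\tilde\psi]'\|_1\le C\omega_2(\|\psi-\tilde\psi\|_\infty).$$

Here $C$ depends only on $M$.

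*Proof:* For $k\ge1$ let $\chi_k(s)=\min\{1,(2^{k(s-2)}-2^{-k})_+\}$. This function vanishes for $s\le1$, equals $1$ for $s\ge3$, and satisfies $0\le\chi_k'\le k(\chi_k+2^{-k})$. Define

$$e_k(t)=\min\Big\{2^{-k},\int_a^t\chi_k(2^k\psi)\Big\},\qquad e[\psi]=2(M+3)\sum_{k\ge1}e_k.$$

Only indices with $2^{-k}<\max\psi$ contribute, which gives the upper bound on $e[\psi]$.

If $\psi(t)\ge(M+3)2^{-k}$, then $\psi\ge3\cdot2^{-k}$ on $[t-2^{-k},t]\subset I$, so $e_k=2^{-k}$ from time $t$ on. Taking the least such $k$ gives $e[\psi](t)\ge\psi(t)$. It also follows that, almost everywhere, $e_k'\ne0$ requires $1<2^k\psi<M+3$. At most $M+3$ indices satisfy this, so $e[\psi]'\le2(M+3)^2\le E-1$.

Let $\delta=\|\psi-\tilde\psi\|_\infty$. Let $T_k$ be the first time when $e_k$ or $\tilde e_k$ reaches $2^{-k}$, with $T_k=b$ if neither does. Then

$$\int_a^{T_k}|e_k'-\tilde e_k'|\le k2^k\delta\int_a^{T_k}(e_k'+\tilde e_k'+2^{-k})\le3k\delta.$$

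After $T_k$, one function is constant and the other increases by at most $|e_k(T_k)-\tilde e_k(T_k)|\le3k\delta$. So $\|e_k'-\tilde e_k'\|_1\le\min\{6k\delta,2^{1-k}\}$. Summing over $k$ completes the proof. □

## IV. PROOF OF THE NFT THEOREM

By Gronwall's inequality, all trajectories starting in $r_0B$ stay in a ball $R_0B$, where $R_0$ depends only on $r_0$ and $\gamma$. Compose $F(t,\cdot)$ with the projection onto $(R_0+1)B$. This changes neither $\mathcal T$ nor the validity of (IP) at points of $\partial K\cap R_0B$. We may thus assume that $F(t,\cdot)$ is globally $\lambda(t)$-Lipschitz and bounded by $\gamma_0(t)$, with $\lambda,\gamma_0\in L^1$.

We need two ways of turning an arc $y$ into a trajectory. If $F$ has convex values, we solve

$$x'=\Pi(y'(t),F(t,x)),\qquad x(\sigma)=y(\sigma).\tag{IV.1}$$

The map $y\mapsto x$ is nonanticipative, fixes $F$-trajectories, and is Lipschitz in $W^{1,1}$ by Gronwall's inequality. In general we use the continuous Filippov theorem of [11]. We recall its proof because we need a variable tolerance.

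*Lemma 4.1:* Let $S$ be a separable metric space, and let $s\mapsto y_s\in W^{1,1}([a,1])$ and $\mu:S\to(0,\infty)$ be continuous. There is a continuous family of $F$-trajectories $x_s$ with $x_s(a)=y_s(a)$ and

$$\int_a^t|x_s'-y_s'|\le e^{\int_a^t\lambda}\int_a^t\big(d_{F(\cdot,y_s)}(y_s')+\mu(s)\big)\qquad\forall\, t\in[a,1].$$

*Proof:* We use the following result [9, Proposition 4 and Theorem 3]. Let $H$ be lower semicontinuous on $S$ with closed decomposable values in $L^1$, and let $w_s$ and $c_s$ depend continuously on $s$ in $L^1$. Suppose that each $H(s)$ contains some $u$ with $|u-w_s|<c_s$ a.e. Then $H$ has a continuous selection with $|u_s-w_s|\le c_s$ a.e.

Start from $y^0=y$. Apply this result to the integrable selections of $F(\cdot,y^k)$, which depend lower semicontinuously on $s$ by the Lipschitz property. We obtain continuous families $y^{k+1}$, all with the same initial state, such that

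$$(y^{k+1})'\in F(\cdot,y^k),\qquad|(y^{k+1}-y^k)'|\le d_{F(\cdot,y^k)}((y^k)')+2^{-k-1}\mu.$$

For $k\ge1$ the distance on the right is at most $\lambda|y^k-y^{k-1}|$. Put $b_0(t)=\int_a^t(d_{F(\cdot,y)}(y')+\mu/2)$ and $b_j(t)=2^{-j-1}\mu(t-a)$ for $j\ge1$. By induction,

$$\int_a^t|(y^{k+1}-y^k)'|\le\sum_{j=0}^k\frac{(\int_a^t\lambda)^{k-j}}{(k-j)!}\,b_j(t).$$

Hence $y^k$ converges in $W^{1,1}$, locally uniformly in $s$, to an $F$-trajectory. Summing over $k$ gives the estimate. □

*Proof of Theorem 2.2:* Below, $C$ denotes constants independent of $\sigma$, $\varepsilon_0$ and the trajectories.

**Step 1: Reduction to local maps.** Cover $[0,1]\times(\partial K\cap R_0B)$ by finitely many sets

$$\{|t-t_i|<r_i/4,\ |x-x_i|<r_i/4\},$$

where $r_i,M_i,Q_i,L_i$ are the constants of Section III at the point $(t_i,x_i)$. Choose Lipschitz functions $\vartheta_i$ with values in $[0,1]$, equal to $1$ on these sets and to $0$ outside the sets of twice the radius. By compactness there is $\delta_0>0$ such that some $\vartheta_i(t,x)$ equals $1$ whenever $|x|\le R_0$ and $d_{\partial K}(x)\le\delta_0$.

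Divide $[\sigma,1]$ into equal intervals, their number being independent of $\sigma$, so short that each interval $I$ satisfies, for all $i$,

$$M_i|I|\le\frac{r_i}2,\qquad\int_I\gamma_0<\delta_0,\qquad2\Lambda e^{2\Lambda}(L_iQ_i+1)\le\frac14,\quad\text{where }\Lambda=\int_I\lambda.\tag{IV.2}$$

Fix one such $I=[a,b]$. Let $\mathcal T_a$ be the set of elements of $\mathcal T$ that lie in $K$ on $[\sigma,a]$. For each $i$ we shall construct a continuous map $P_i:\mathcal T_a\to\mathcal T_a$ with the following properties, where $x=P_i\hat x$ and $\vartheta=\vartheta_i(a,\hat x(a))$.

(P1) $x=\hat x$ on $[\sigma,a]$, and $\|x-\hat x\|\le C\vartheta\,(\max_Id_K(\hat x)+\varepsilon_0)$.

(P2) If $\vartheta=1$ or $\hat x(I)\subset K$, then $x(I)\subset K$. If in addition $\vartheta\varepsilon_0>0$, then $x((a,b])\subset\operatorname{Int}K$.

Apply these maps one after another. The state at time $a$ does not change, so neither do the weights $\vartheta$. If $d_{\partial K}(\hat x(a))>\delta_0$, then $\hat x(I)\subset\operatorname{Int}K$ from the start. Otherwise one map has weight $1$ and produces feasibility on $I$, with interiority on $(a,b]$ if $\varepsilon_0>0$. Once obtained, these properties persist: each further map either has weight zero and leaves the trajectory unchanged, or is covered by (P2). So the composition sends $\mathcal T_a$ into $\mathcal T_b$.

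Let $\mathcal R$ be the composition over all intervals, from left to right. By (P1), each factor multiplies $\max_{[\sigma,1]}d_K(\hat x)+\varepsilon_0$ by at most $1+C$. The number of factors is fixed, so (II.3) and the other assertions of (a) follow. Part (b) follows if the $P_i$ are uniformly Lipschitz. Part (c) follows if they are nonanticipative with modulus $C\omega_3$.

**Step 2: The gauges.** Fix $i$ and drop it from the notation. If $\vartheta=0$, put $\tau=0$ and $P\hat x=\hat x$. If $\vartheta>0$, then (III.2) holds, and $\psi=d_K(\hat x)|_I$ is $M$-Lipschitz with $\psi(a)=0$ and $\psi\le1$. For (a) and (b) take

$$\tau(t)=\kappa\min\{\vartheta(\max_I\psi+\varepsilon_0),\ M(t-a)\}.\tag{IV.3}$$

For (c) take

$$\tau(t)=\kappa\vartheta\big(e[\psi](t)+\min\{\varepsilon_0,t-a\}\big).\tag{IV.4}$$

In both cases:

- $\tau'\le\kappa E$ and $\tau(b)\le C\vartheta(\max_I\psi+\varepsilon_0)$;
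- $\tau\ge\kappa\psi$ if $\vartheta=1$ or $\psi\equiv0$;
- $\tau>0$ on $(a,b]$ if $\vartheta\varepsilon_0>0$.

Let $v_L$ and $\hat x_L$ be as in Section III-B. By Lemma 3.4, properties (P1) and (P2) hold for any $F$-trajectory $x$ such that

$$x=\hat x\text{ on }[\sigma,a],\qquad|x-\hat x_L|\le\tau/2\text{ on }I,\qquad\|x-\hat x\|\le C\tau(b).\tag{IV.5}$$

**Step 3: Convex values.** Let $y(\sigma)=\hat x(\sigma)$, with $y'=v_L$ on $I$ and $y'=\hat x'$ elsewhere. Define $x=P\hat x$ by (IV.1). Since $y'\in F(\cdot,\hat x)$,

$$|x'-y'|\le2\lambda\,(|x-y|+|y-\hat x|).$$

By (III.6), $|y-\hat x|\le LQ\tau$ on $I$ and $\|y-\hat x\|\le LQ\tau(b)$. Gronwall's inequality and (IV.2) now give (IV.5).

Consider two elements of $\mathcal T_a$ at distance $\delta$. Their weights differ by at most $C\delta$. If one weight is zero, (P1) shows that the images are at distance at most $C\delta$.

Suppose both weights are positive. Then $\int_Id_{\mathcal H}(G,\tilde G)\le C\delta$. The quantity $\|\tau'-\tilde\tau'\|_1$ is at most $C\delta$ for (IV.3), and at most $C\omega_2(\delta)$ for (IV.4) by Lemma 3.5. Apply Lemma 3.3 $L$ times and use the Lipschitz continuity of (IV.1). The images are then at distance at most $C\delta$ in the first case and $C\omega_3(\delta)$ in the second.

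With (IV.4), every operation used is nonanticipative. This proves (b) and (c).

**Step 4: General values.** Use the gauge (IV.3). The set $S=\{\hat x\in\mathcal T_a\mid\tau(b)>0\}$ is open in $\mathcal T_a$. Put $P\hat x=\hat x$ outside $S$. It suffices to achieve (IV.5) continuously on $S$, since the last inequality of (IV.5) then gives continuity at the remaining points.

Let $\bar\alpha$ be the minimum of $1$ and the sum of the total flows $\bar f$ of the $L$ corrections. By Lemma 3.3, $v_L$ and $\bar\alpha$ depend continuously in $L^1(I)$ on $\hat x\in S$. By (III.5) and (III.6),

$$v_L\in(1-\bar\alpha)\hat x'+\bar\alpha G,\qquad\int_I\bar\alpha\le LJ\tau(b).\tag{IV.6}$$

Put $\mu=\tau(b)/40$. As $\tau$ is concave and $|I|\le1$, we have $\mu(t-a)\le\tau(t)/40$ on $I$.

Let $a_j=a+2^{-j}|I|$ and $I_j=[a_j,a_{j-1}]$ for $j\ge1$. We claim that there is a continuous map $\hat x\mapsto w\in L^1(I_j)$ on $S$ with $|w|\le M$ such that each of the three numbers

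$$\max_{t\in I_j}\Big|\int_{a_j}^t(w-v_L)\Big|,\qquad\int_{I_j}d_{F(\cdot,\hat x)}(w),\qquad\int_{I_j}\big(|w-\hat x'|-2M\bar\alpha\big)\tag{IV.7}$$

is less than $\mu|I_j|$.

First fix $\hat x$. By (IV.6), the point $(v_L(t),2M\bar\alpha(t))$ lies in the convex hull of the compact set

$$\{(w,c)\mid w\in F(t,\hat x(t)),\ |w-\hat x'(t)|\le c\le2M\}.$$

A bounded measurable set-valued map with closed nonempty values has the same integral as its convex hull (Aumann's theorem, [2, Section 8.6]). Applying this on each piece of a fine subdivision of $I_j$ gives a suitable $w$. The inequalities are strict, so the same $w$ serves on a neighborhood of $\hat x$.

We glue these local choices by partitioning time, in the manner of [1]. Take a locally finite partition of unity $(p_l)_{l\ge1}$ on $S$ and functions $w_l$ such that $w_l$ serves wherever $p_l>0$. For $\nu\ge1$, set $w(t)=w_l(t)$ when the fractional part of $\nu t$ lies in

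$$\Big[\sum_{k<l}p_k(\hat x),\ \sum_{k\le l}p_k(\hat x)\Big).$$

This $w$ depends continuously in $L^1$ on $(\hat x,\nu)$.

For a fixed $\Theta\in L^1$, consider its integral over those $s\in[a_j,t]$ for which the fractional part of $\nu s$ lies in $[p,p')\subset[0,1]$. As $\nu\to\infty$, this tends to $(p'-p)\int_{a_j}^t\Theta$, uniformly in $t,p,p'$. So the integrals in (IV.7) tend to convex combinations of the corresponding integrals for the $w_l$.

Near a given point of $S$, only finitely many $l$ occur, and the integrands for each $w_l$ vary continuously in $L^1$. Hence every point has a neighborhood on which the required inequalities hold for all $\nu$ above some threshold. Average these thresholds with a second partition of unity. The resulting function $\nu(\hat x)$ is continuous, and at each point it is at least one of the thresholds valid there. This proves the claim.

Assemble the pieces into $w\in L^1(I)$. Since $|w|\le M$, it still depends continuously on $\hat x$. Let $y(\sigma)=\hat x(\sigma)$, with $y'=w$ on $I$ and $y'=\hat x'$ elsewhere. For $t\in I_j$ we have $\sum_{l\ge j}|I_l|\le2(t-a)$. Therefore, for $t\in I$,

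$$|y(t)-\hat x_L(t)|\le\frac{\tau(t)}{20},\qquad\int_a^td_{F(\cdot,\hat x)}(y')\le\frac{\tau(t)}{20},\qquad|y(t)-\hat x(t)|\le(LQ+1)\tau(t).$$

Also $\|y-\hat x\|\le C\tau(b)$, by (IV.6) and the bound on the third number in (IV.7).

Let $x=P\hat x$ equal $\hat x$ on $[\sigma,a]$, and on $[a,1]$ let it be given by Lemma 4.1 with tolerance $\mu$. Then $\|x-\hat x\|\le C\tau(b)$. On $I$, by (IV.2),

$$|x-y|\le e^\Lambda\Big(\frac1{20}+\frac1{40}+\Lambda(LQ+1)\Big)\tau\le\Big(\frac3{20}+\frac18\Big)\tau.$$

Thus $|x-\hat x_L|\le\tau/2$ on $I$. This gives (IV.5) and proves (a). □

*Proof of Corollary 2.3:* Keep the modified $F$ and take $\sigma=\varepsilon_0=0$. There is a retraction $\Phi$ from the arcs starting in $K\cap r_0B$ onto $\mathcal T$ that preserves initial states. For convex values, (IV.1) gives a Lipschitz one. In general, apply Lemma 4.1 with $\mu(y)=\int_0^1d_{F(\cdot,y)}(y')$ on the open set where $\mu>0$, and put $\Phi y=y$ elsewhere. This map is continuous because $\|\Phi y-y\|\le C\mu(y)$.

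The required retraction is $\mathcal R\circ\Phi$. Given $\bar x\in\mathcal S^K(x_0)$, the required selection is $\xi\mapsto\mathcal R\Phi(\bar x+\xi-x_0)$. □

## V. NORMAL MAXIMUM PRINCIPLE

Consider the problem of minimizing $g(x(1))$ over the feasible solutions of

$$x'=f(t,x,u(t)),\qquad u(t)\in U,\qquad x(0)=x_0\in K.$$

**Hypothesis (H):** The set $U\subset\mathbb R^m$ is compact and $g$ is locally Lipschitz. The function $f$ is continuous, and it is locally Lipschitz and of linear growth in $x$, uniformly in $(t,u)$. The map $F(t,x)=f(t,x,U)$ satisfies (IP).

Write $\mathcal H(t,x,p,u)=\langle p,f(t,x,u)\rangle$, and let $\partial^C$ denote Clarke's generalized gradient. The next result extends [14, Theorem 3.1]. In particular, it applies under the classical inward pointing condition when the sets $co\,f(t,x,U)$ are strictly convex for $x\in\partial K$.

*Theorem 5.1:* Assume (H), and let $(\bar x,\bar u)$ be a $W^{1,1}$ local minimizer. There exist an absolutely continuous $p$, a positive Radon measure $\mu$ on $[0,1]$ and a Borel function $\nu$ with $\nu(t)\in N_K(\bar x(t))\cap B$ $\mu$-a.e., such that $q(t)=p(t)+\int_{[0,t]}\nu\,d\mu$ satisfies $-q(1)\in\partial^Cg(\bar x(1))$ and, almost everywhere,

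$$-p'\in\partial_x^C\mathcal H(t,\bar x,q,\bar u),\qquad\mathcal H(t,\bar x,q,\bar u)=\max_{u\in U}\mathcal H(t,\bar x,q,u).$$

*Proof:* We follow the penalization argument of [14], [18]. Take $\mathcal R$ with $\varepsilon_0=0$, and let $k$ be a Lipschitz constant of $g$ near $\bar x(1)$. If a trajectory $\hat x$ from $x_0$ is close enough to $\bar x$, then $\mathcal R\hat x$ is feasible and close to $\bar x$. Hence

$$g(\bar x(1))\le g(\mathcal R\hat x(1))\le g(\hat x(1))+kC\max_td_K(\hat x(t)).$$

Add a constant scalar state $z$ with free initial value. Then $(\bar x,0,\bar u)$ locally minimizes $g(x(1))+kCz$ under the constraint $d_K(x(t))\le z$. The proof of [14, Theorem 3.1] derives the stated multipliers from this property, with no further use of an inward pointing condition. □

## VI. CONCLUSIONS

Under (II.1) and (IP), the linear $W^{1,1}$ estimate is realized by a continuous retraction onto the feasible trajectories. For convex velocity sets the retraction can be Lipschitz, or nonanticipative with a logarithmic loss, and some such loss is unavoidable. Condition (IP) covers the condition of [14] for bounded velocity sets, as well as the classical condition for continuous, compact, strictly convex ones.

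We have not determined the best exponent $N$ in Theorem 2.2(c), nor whether convexity can be removed from (b) and (c).
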